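# Minimax rates for SVM in functional data classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support Vector Machines (SVM) were brought into functional data analysis in the hope that they would resist infinite dimension better than local methods. We prove that they do. The curves have an arbitrary distribution on a Sobolev ball of order $s$ and are observed at $d$ points. The regression function is smooth for the Sobolev norm of order $s-\beta$. If it is analytic, or of Gevrey order $\sigma<1+\beta$, the minimax excess error is $n^{-\beta/(2\beta+1)+o(1)}+d^{-\beta}$. If $\sigma>1+\beta$, no classifier has a polynomial rate. A Gaussian SVM with squared slacks, tuned by validation, attains the minimax rates on both sides of this threshold, whereas nearest neighbor and kernel rules remain logarithmic. We also find the range of kernel widths in which polynomial rates are possible.

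## Introduction

Nonparametric methods for curves are known to converge slowly. The rates of kernel rules are governed by small ball probabilities [8], and logarithmic lower bounds hold for Hölder regression functions [13, 15].

SVM were proposed as a method that should depend less on the dimension. Villa and Rossi [23] (see also [18, 19]) obtained consistent SVM for curves, either by projection or by using derivatives of smoothing splines. They point out that the covering number argument used in $\mathbb R^d$ breaks down on function spaces. Accordingly, their results give no rate, and in the spline approach the sample size tends to infinity before the grid is refined. This leaves open whether SVM really learn faster than local methods, and how many discretization points they need.

This article answers both questions. The main tool is a bound showing that, on a Sobolev ball, the Gaussian kernel has the same capacity exponent as the linear kernel, even when its width shrinks like a suitable power of $1/\log n$. Section 1 defines the SVM and reviews the known rates. Section 2 states the results: minimax rates in Section 2.2, the admissible kernel widths in Section 2.3 and a comparison with local rules in Section 2.4. The proofs are gathered in Section 3.

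## 1 SVM classifiers

### 1.1 Definition

Let $(z_i,y_i)_{i\le n}$ be a sample in $\mathcal H\times\{-1,1\}$, where $\mathcal H$ is a Hilbert space. Let $\mathcal F_\gamma$ be the reproducing kernel Hilbert space of $K_\gamma(z,z')=\exp(-\gamma\|z-z'\|^2)$. We use the soft margin SVM with squared slacks and no offset:
$$(P_{C,\gamma})\qquad \min_{f\in\mathcal F_\gamma,\ \xi}\ \|f\|_{\mathcal F_\gamma}^2+C\sum_{i=1}^n\xi_i^2\quad\text{subject to}\quad y_if(z_i)\ge1-\xi_i .$$
Its solution is denoted by $f_{C,\gamma}$, and $\bar f_{C,\gamma}$ is this solution clipped to $[-1,1]$. The classifier is $\mathrm{Sign}\,f_{C,\gamma}$, with $\mathrm{Sign}\,0=1$.

Squaring the slacks makes the regression function the target of the optimization. The proofs also apply to kernel ridge regression. They do not cover the linear slacks used in [23].

### 1.2 Known rates of convergence

In finite dimension, Gaussian SVM reach nearly optimal rates when $\gamma$ is a power of $n$ [7]. This extends to supports of finite box-counting dimension [11], but a Sobolev ball is not such a set. On Hilbert spaces, the Gaussian kernel is known to be rich enough for consistency [5, 24], and SVM with imperfectly observed Hilbertian inputs are studied in [9].

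Polynomial rates in infinite dimension are known for holomorphic targets, by means of sparse polynomials or neural networks built on a prescribed coordinate system [1, 6, 17]. To our knowledge, the minimax exponent on Sobolev balls with an arbitrary design, the smoothness threshold for polynomial rates, and the optimality of the ordinary Gaussian kernel are new.

## 2 Rates of SVM for functional data

### 2.1 Kernels and smoothness classes

Let $\mathcal H^t$ be the Sobolev space of order $t$ on $[0,1]$. Three orders are involved:

- the curves belong to $\mathcal H^s$;
- the regression function is smooth on $\mathcal H^r$;
- the kernel is computed with the norm $\|\cdot\|$ of $\mathcal H^m$.

Here $m$ and $s$ are integers, $r$ is real and $0\le m\le r<s$. We put
$$\alpha=s-m,\qquad \beta=s-r .$$
Any Hilbert norm of $\mathcal H^m$ can be used. For $m=0$ one may take the $L^2$ norm, and for $m\ge1$ the norm of [23], built from $D^mx$ and $m$ boundary conditions.

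The embedding $\mathcal H^s\subset\mathcal H^m$ has singular values of order $j^{-\alpha}$, and $\mathcal H^r$ is an interpolation space between the two [22]. Hence there is an orthonormal basis $(e_j)_{j\geq1}$ of $\mathcal H^m$ in which
$$\|x\|^2=\sum_jx_j^2,\qquad\|x\|_r^2=\sum_jj^{2(\alpha-\beta)}x_j^2,\qquad\|x\|_s^2=\sum_jj^{2\alpha}x_j^2,$$
where the last two norms are equivalent to the usual ones. The classifier does not use this basis. Let $\mathcal B_R=\{\|x\|_s\le R\}$.

**Discretization.** The curves are observed on a grid $\tau_d$ of $d\ge2s$ points, with a bounded ratio between the largest and the smallest gap. A curve $x$ is represented by the smoothing spline
$$\hat x=\arg\min_{h\in\mathcal H^s}\ \frac1d\sum_{t\in\tau_d}(x(t)-h(t))^2+d^{-2s}\int_0^1(D^sh)^2 .$$
Comparing with $h=x$ gives $\|D^s\hat x\|_{L^2}\le\|D^sx\|_{L^2}$. Ragozin's inequality [16], restated in [19, Theorem 2], gives $\|\hat x-x\|_{L^2}\le\kappa d^{-s}\|D^sx\|_{L^2}$ for a constant $\kappa$. By interpolation,
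$$\|\hat x\|_s\le\kappa\|x\|_s,\qquad\|\hat x-x\|_r\le\kappa d^{-\beta}\|x\|_s.\tag{1}$$
The SVM is trained on $z_i=\hat x_i$ and evaluated at $\hat x$. The value $d=\infty$ stands for $\hat x=x$.

**Smoothness classes.** For $\eta:\mathcal H^r\to\mathbb R$ with Fréchet derivatives $\eta^{(k)}$, put
$$M_k=\sup\{|\eta^{(k)}(x)[h,\dots,h]|:\ x\in\mathcal H^r,\ \|h\|_r\le1\}.$$
Fix $R>0$ and $A\ge1$. We consider all laws of $(X,Y)$ such that $X\in\mathcal B_R$ and $\mathbb E(Y|X)=\eta(X)$, where $\eta$ satisfies one of the following conditions.

- *Class $\mathcal G_\sigma$, $\sigma\ge1$:* $\eta$ is $C^\infty$ and $M_k\le A^{k+1}(k!)^\sigma$ for all $k\ge0$.
- *Class $\mathcal C_k$, $k\ge1$:* $\eta$ is $C^k$ and $M_0,\dots,M_k\le A$.

Nothing else is assumed on the law of $X$. The case $\sigma=1$ is the analytic one. For $\sigma>1$ the Gevrey class $\mathcal G_\sigma$ allows localized bumps and cut-off functions. Since $\mathcal B_R$ is compact in $\mathcal H^r$, it then covers, for some $A$, every $\eta$ that is analytic near $\mathcal B_R$. Examples are linear and quadratic logistic models and functional perceptrons with analytic activations.

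We write $L\phi$ for the misclassification probability of $\phi$, and $L^*$ for the Bayes error based on the *whole* curve. We also put
$$\mathcal E_n(C,\gamma)=\mathbb E\big(\bar f_{C,\gamma}(\hat X)-\eta(X)\big)^2,$$
where the expectation is over the sample and an independent $X$.

### 2.2 Validation approach

**Algorithm 1** Functional SVM with validated parameters

1. Split the sample into two halves.
2. For all $C,\gamma\in\{2^i:\ 0\le i\le(\log n)^2\}$, solve $(P_{C,\gamma})$ on the first half.
3. Select the pair that minimizes $\sum_i(y_i-\bar f_{C,\gamma}(\hat x_i))^2$ on the second half.
4. Return the corresponding classifier $\phi_{n,d}$.

The algorithm does not depend on $r$, $\sigma$, $k$, $A$ or $R$.

**Theorem 1** (Minimax rates). *Let the class $\mathcal P$ and the sequences $\Gamma_n^\pm$ be as in one of the following cases.*

**(i) Below the threshold:** *$\mathcal P=\mathcal G_\sigma$ with $1\le\sigma<1+\beta$, and $\Gamma_n^\pm=n^{-\frac{\beta}{2\beta+1}\pm\epsilon}$ for an arbitrary $\epsilon>0$.*

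**(ii) At or above the threshold:** *$\mathcal P=\mathcal G_\sigma$ with $\sigma\ge1+\beta$, and $\Gamma_n^\pm=\exp\big(-c_\pm(\log n)^{\beta/(\sigma-1)}\big)$ for suitable $c_\pm>0$.*

**(iii) Finite smoothness:** *$\mathcal P=\mathcal C_k$ and $\Gamma_n^\pm=(\log n)^{-k\beta}$.*

*Then there are $c,\kappa>0$ and $n_0$ such that, for all $n\ge n_0$ and all $d$,*
$$c\,(\Gamma_n^-+d^{-\beta})\le\inf_\phi\sup_{\mathcal P}\,(\mathbb EL\phi-L^*)\le\sup_{\mathcal P}\,(\mathbb EL\phi_{n,d}-L^*)\le\kappa\,(\Gamma_n^++d^{-\beta}).$$
*The infimum is over all classification rules that use the discretized curves.*

Polynomial rates therefore exist over $\mathcal G_\sigma$ if and only if $\sigma\le1+\beta$. In case (i), the exponent is that of a *one-dimensional* problem of smoothness $\beta$. Up to a factor $n^{o(1)}$, a grid of $n^{1/(2\beta+1)}$ points is necessary and sufficient to reach it.

**Remark.** The minimax value in (iii) for $k=1$ and $d=\infty$ is essentially that of [15]. Sufficient conditions linking a Gevrey order to a decay of the coordinates also occur in high-dimensional quadrature [4].

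### 2.3 Differentiation approach

By Theorem 1, all derivative orders $m\le r$ give the same rate once $C$ is tuned. When $m=r$, no tuning of $C$ is needed, and the admissible values of $\gamma$ can be identified.

**Theorem 2** (Admissible kernel widths). *Suppose that:*

**Assumptions on the kernel and on the curves:** *$m=r$ and $d=\infty$;*

**Assumption on the regression function:** *$1\le\sigma<1+\beta$.*

*(a) If $\gamma_n/(\log n)^{2\sigma-1}\to\infty$ and $\gamma_n/(\log n)^{2\beta+1}\to0$, then for every fixed $C>0$,*
$$\sup_{\mathcal G_\sigma}\mathcal E_n(C,\gamma_n)\le n^{-\frac{2\beta}{2\beta+1}+o(1)},$$
*and the classifier attains the rate of Theorem 1(i).*

*(b) If $\gamma_n/(\log n)^{2\sigma-1}\to0$ or $\gamma_n/(\log n)^{2\beta+1}\to\infty$, then $\sup_{\mathcal G_\sigma}\mathcal E_n(C_n,\gamma_n)\ge n^{-o(1)}$ for every choice of $C_n$, even one that depends on the data.*

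For instance, $C=1$ and $\gamma_n=\log n\,\log\log n$ give the optimal exponent in the analytic case, whatever $s$ is. The two choices familiar from finite dimension, a fixed $\gamma$ and a power of $n$, both fail to estimate $\eta$ at a polynomial rate. The range in (a) closes exactly at the threshold of Theorem 1.

### 2.4 Comparison with local rules

A *local rule* predicts $\mathrm{Sign}\sum_iW_iY_i$. The weights $W_i\ge0$ depend only on $X,X_1,\dots,X_n$, and $W_i\ge W_j$ whenever $\|X_i-X\|<\|X_j-X\|$. Nearest neighbor rules and kernel rules with a nonincreasing kernel have this form.

**Proposition 3.** *For $d=\infty$ and large $n$, every local rule $\phi$ satisfies $\sup_{\mathcal G_1}(\mathbb EL\phi-L^*)\ge c(\log n)^{-\alpha}$. This already holds with $\eta(x)=\sin x_1$.*

## 3 Proofs

### 3.1 Capacity of the Gaussian kernel

Fix $\epsilon\in(0,1)$ and $\gamma\ge1$, and put $J=\gamma^{1/(2\alpha+1)}$. The letter $\kappa$ denotes constants that may depend on $\epsilon$ and on the parameters of Section 2.1, but not on $\gamma$, $C$, $n$, $d$ or the law of $(X,Y)$. As $J\ge1$, constant factors can be absorbed in $e^{\kappa J}$.

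Let $V=\mathrm{span}(e_j:j\le J)$ and write $x=u+v$ with $u\in V$ and $v\perp V$. Let $E=\mathcal B_R\cap V$ and $S=\{u\in V:\|u\|\le RJ^{-\alpha}\}$. Then
$$S\subset E,\qquad\frac{\mathrm{vol}\,E}{\mathrm{vol}\,S}=\prod_{j\le J}(J/j)^\alpha\le e^{\alpha J}.\tag{2}$$

We use the expansion of the Gaussian kernel from [21], centered at a point $z$. For a finitely supported multi-index $\nu$ and $h=x-z$, let
$$\psi_{\nu,z}(x)=e^{-\gamma\|h\|^2}\sqrt{(2\gamma)^{|\nu|}/\nu!}\ h^\nu .$$
Then $K_\gamma(x,x')=\sum_\nu\psi_{\nu,z}(x)\psi_{\nu,z}(x')$. So $\mathcal F_\gamma$ consists of the sums $\sum_\nu b_\nu\psi_{\nu,z}$ with $b\in\ell^2$, and the norm is the least possible $\|b\|_2$. For $t_j\ge0$,
$$\sum_\nu t^\nu\psi_{\nu,z}(x)^2=\exp\Big(2\gamma\sum_j(t_j-1)h_j^2\Big).\tag{3}$$

As in sparse polynomial approximation [6], monomials are ordered by a product weight. Put $B=e^{1/\epsilon}$ and $w_j=B\max(1,j/J)$. Then
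$$\sum_\nu(w^\nu)^{-1-\epsilon}=\prod_j(1-w_j^{-1-\epsilon})^{-1}\le\exp\Big(2\sum_jw_j^{-1-\epsilon}\Big)\le e^{2(1+1/\epsilon)J}.$$
Therefore, for all $t>0$,
$$\#\{\nu:w^\nu\le t\}\le e^{\kappa J}t^{1+\epsilon}.\tag{4}$$

**Lemma 1.** *For every probability $\mu$ on $\mathcal B_R$, the $i$-th singular value and the $i$-th dyadic entropy number of $\mathrm{id}:\mathcal F_\gamma\to L^2(\mu)$ are at most $e^{\kappa J}i^{-\frac12-\frac{\alpha}{1+\epsilon}}$.*

*Proof.* By (2) and the volume argument, $E$ is covered by at most $3^Je^{\alpha J}$ translates $z+S$. Partition $\mathcal B_R$ into cells accordingly. For $x$ in the cell of $z$ and $h=x-z$,
$$\sum_jw_j^{2\alpha}h_j^2\le2B^{2\alpha}R^2J^{-2\alpha}.$$
Since $\gamma J^{-2\alpha}=J$, formula (3) with $t_j=w_j^{2\alpha}$ gives
$$\sum_{w^\nu>t}\psi_{\nu,z}(x)^2\le e^{\kappa J}t^{-2\alpha}.$$

On the cell of $z$, expand $f$ with its coefficients of least norm and keep the terms with $w^\nu\le t$. This defines a linear operator $\Pi_t$, of rank at most $e^{\kappa J}t^{1+\epsilon}$ by (4). The last display bounds the squared norm of the functional $f\mapsto(f-\Pi_tf)(x)$. Integrating in $x$ gives $\|\mathrm{id}-\Pi_t\|_{HS}^2\le e^{\kappa J}t^{-2\alpha}$.

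Choose $t$ so that the bound on the rank equals $i/2$. The singular values $s_l$ then satisfy
$$\tfrac i2\,s_i^2\le\sum_{l>i/2}s_l^2\le e^{\kappa J}i^{-2\alpha/(1+\epsilon)}.$$
Carl's inequality [2] transfers a polynomial bound on singular values to entropy numbers, up to a factor that depends only on the exponent. ∎

### 3.2 Approximation of smooth functionals

**Lemma 2.** *There is a constant $\kappa_0\ge1$ with the following property. Let $\ell\ge J$, $1\le N\le e^\ell$ and $\rho=\kappa_0J^{-\beta}\sqrt{\ell/J}$. Let $k\geq1$, and let $\eta$ be $C^k$ with*
$$\sum_{i=0}^kM_i\frac{(6\rho)^i}{i!}\le2A.\tag{5}$$
*Put $\omega=M_k\rho^k/k!$. Then some $f_0\in\mathcal F_\gamma$ satisfies*
$$\sup_{\mathcal B_R}|f_0-\eta|\le\omega+e^{\kappa J}N^{-\beta},\qquad\|f_0\|_{\mathcal F_\gamma}^2\le e^{\kappa J+4\epsilon\ell}N^{2\alpha+1-2\beta}.$$
*The constants do not depend on $k$, $\ell$ or $N$.*

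*Proof.* We glue Taylor polynomials with a Gaussian partition of unity on $V$, in the spirit of [14]. The remaining coordinates are handled by Riesz means of a Dirichlet series [12].

For $z\in V$, let $T_z$ be the Taylor polynomial of $\eta$ at $z$, of degree $k-1$. For real $h$ with $\|h\|_r\le\rho$, we have $|\eta(z+h)-T_z(h)|\le\omega$. By polarization, passing to complex vectors multiplies the norm of a homogeneous polynomial of degree $i$ by at most $(2e)^i\le6^i$. So (5) gives $|T_z(h)|\le2A$ for complex $h$ with $\|h\|_r\le\rho$.

Consider the entire function
$$F_z(h)=T_z(h)\exp\Big(\gamma\sum_{j>J}h_j^2\Big),$$
and let $a_\nu(z)$ be its Taylor coefficients. They are real and continuous in $z$. Define
$$Q_z(h)=\sum_{w^\nu\le N}\big(1-(w^\nu/N)^{2\beta}\big)a_\nu(z)h^\nu,\qquad g_z(x)=e^{-\gamma\|x-z\|^2}Q_z(x-z).$$

*Step 1: the norm of $g_z$.* If $w^\nu\le N$, then $|\nu|\le\epsilon\log N\le\ell$. Consider the polydisc with radii
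$$\sqrt{\nu_j/(2\gamma)}\ \max(1,j/J)^{-(\alpha-\beta)}.$$
On it, $\|h\|_r^2\le J^{2(\alpha-\beta)}\ell/\gamma\le\rho^2$ and $\gamma\sum_j|h_j|^2\le|\nu|/2$. Hence $|F_z|\le2AN^{\epsilon/2}$ there. Cauchy's inequality and $\nu!\le\nu^\nu$ give
$$|a_\nu(z)|\sqrt{\nu!/(2\gamma)^{|\nu|}}\le2AN^{\alpha-\beta+\epsilon/2}.$$
By (4), we obtain $g_z=\sum_{|\nu|\le\ell}b_\nu\psi_{\nu,z}$ with
$$\|b\|_2^2\le e^{\kappa J}N^{2\alpha+1-2\beta+2\epsilon}\le e^{2\kappa_1\ell},\tag{6}$$
where $\kappa_1$ does not depend on $\kappa_0$. Put $\rho_0^2=4(\kappa_1+\beta+2)\ell/\gamma$.

*Step 2: near centers.* Let $x=u+v\in\mathcal B_R$, $\|u-z\|\le\rho_0$ and $h=x-z$. For $\zeta\in\mathbb C$ with $\mathrm{Re}\,\zeta=\beta$, write $W^\zeta h=(w_j^\zeta h_j)_j$. If $\kappa_0$ is large enough,
$$\|h\|_r^2\le\|W^\zeta h\|_r^2\le B^{2\beta}\big(J^{2(\alpha-\beta)}\rho_0^2+R^2J^{-2\beta}\big)\le\rho^2 .$$
Since $\beta\le\alpha$, we also have $\gamma\sum_{j>J}w_j^{2\beta}h_j^2\le B^{2\beta}R^2J$. Thus $|F_z(W^\zeta h)|\le e^{\kappa J}$.

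Take $\zeta=\beta+\mathrm i\xi$, where $\xi$ is a Cauchy variable of scale $\beta$. For $y>0$,
$$\mathbb E\,y^\zeta=y^\beta e^{-\beta|\log y|}=\min(1,y^{2\beta}).$$
When $h$ has finitely many nonzero coordinates, we apply this with $y=w^\nu/N$ and sum the absolutely convergent series. This gives
$$F_z(h)-Q_z(h)=\mathbb E\big[N^{-\zeta}F_z(W^\zeta h)\big],$$
so $|F_z(h)-Q_z(h)|\le e^{\kappa J}N^{-\beta}$. Truncating $x$ and using continuity extends the bound to all $x\in\mathcal B_R$. Since $e^{-\gamma\|h\|^2}F_z(h)=e^{-\gamma\|u-z\|^2}T_z(h)$, we get
$$\big|g_z(x)-e^{-\gamma\|u-z\|^2}\eta(x)\big|\le e^{-\gamma\|u-z\|^2}\big(\omega+e^{\kappa J}N^{-\beta}\big).\tag{7}$$

*Step 3: far centers.* Normalize the Lebesgue measure of $V$ so that $\int e^{-\gamma\|z\|^2}dz=1$. Then $\int e^{-\gamma\|z\|^2/4}dz\le2^J$. Formula (3) with $t_j=1/2$ gives $\sum_{|\nu|\le\ell}\psi_{\nu,z}(x)^2\le2^\ell e^{-\gamma\|x-z\|^2}$. With (6), it follows that
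$$\int_{\|u-z\|>\rho_0}|g_z(x)|\,dz\le e^{\kappa_1\ell}\,2^{\ell/2}\,2^Je^{-\gamma\rho_0^2/4}\le e^{-\beta\ell}\le N^{-\beta}.\tag{8}$$
The integral of $e^{-\gamma\|u-z\|^2}$ over the same set obeys the same bound.

*Step 4: gluing.* Let $U=(1+\rho_0J^\alpha/R)E$ and $f_0=\int_Ug_z\,dz$. Since $S\subset E$ and $E$ is convex, $U$ contains every ball of $V$ of radius $\rho_0$ centered in $E$. So (7), (8) and $|\eta|\le2A$ prove the first inequality of the lemma.

With our normalization, $\mathrm{vol}\,S\le e^{R^2J}$. Since $\rho_0J^\alpha=\kappa\sqrt{\ell/J}$, (2) gives
$$\mathrm{vol}\,U\le e^{\kappa J}(\ell/J)^{J/2}\le e^{\kappa J+\epsilon\ell}.$$
The second inequality follows from (6) and $\|f_0\|_{\mathcal F_\gamma}\le\mathrm{vol}\,U\cdot\sup_z\|g_z\|_{\mathcal F_\gamma}$. ∎

### 3.3 Upper bounds

**Lemma 3.** *Let $\ell=\log n\ge J$ and $N=(nC)^{1/(2\alpha+1)}\in[1,n]$. Take $\rho$ and $\omega$ from Lemma 2, applied to the ball that contains $\hat X$ by (1). If (5) holds, then*
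$$\mathcal E_n(C,\gamma)\le\kappa\omega^2+\kappa M_1^2d^{-2\beta}+e^{\kappa J}n^{4\epsilon}\big(N^{-2\beta}+N/n\big).$$

*Proof.* Let $\mathcal R(f)=\mathbb E(1-Yf(\hat X))_+^2$, and let $\mathcal R^*$ be its infimum over measurable $f$. Put $\lambda=1/(nC)=N^{-2\alpha-1}$. The loss $(1-yf)_+^2$ is at most $(y-f)^2$, with equality when $|f|\le1$. It can be clipped at $1$, and it then satisfies the variance bound of least squares, with exponent $1$ and constant $16$.

In this case, Theorem 7.23 of [20] reads as follows. Suppose that, for every empirical measure $\mu$ of the inputs, the entropy numbers of $\mathrm{id}:\mathcal F_\gamma\to L^2(\mu)$ are at most $a\,i^{-1/(2p)}$, where $0<p<1$ and $a\ge4$. Let $f_0\in\mathcal F_\gamma$ have loss at most $B_0$, with $B_0\geq4$. Then for $t>0$, with probability at least $1-3e^{-t}$,
$$\mathcal R(\bar f_{C,\gamma})-\mathcal R^*\le9\big(\lambda\|f_0\|_{\mathcal F_\gamma}^2+\mathcal R(f_0)-\mathcal R^*\big)+\kappa_p\Big(\frac{a^{2p}}{\lambda^pn}+\frac{B_0t}n\Big),$$
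where $\kappa_p$ depends only on $p$.

Lemma 1 allows $a=e^{\kappa J}$ and $1/p=1+2\alpha/(1+\epsilon)$, so that $\lambda^{-p}\le N^{1+\epsilon}$. We take $f_0$ from Lemma 2, which allows $B_0=e^{\kappa J}$.

The inequality remains true when $\mathcal R^*$ is replaced on both sides by the smaller number $\mathcal R_0=\mathbb E(Y-\eta(X))^2$. The left side then has expectation $\mathcal E_n(C,\gamma)$. Moreover, by (1) and Lemma 2,
$$\mathcal R(f_0)-\mathcal R_0\le\mathbb E(f_0(\hat X)-\eta(X))^2\le\big(\omega+e^{\kappa J}N^{-\beta}+\kappa M_1d^{-\beta}\big)^2.$$
Integrating over $t$ completes the proof. ∎

We use two further facts. First, the excess error of $\mathrm{Sign}\,f$ is at most $\mathbb E|\bar f(\hat X)-\eta(X)|$, so its expectation is at most $\mathcal E_n^{1/2}$. Second, in the class $\mathcal G_\sigma$,
$$12Ak^{\sigma-1}\rho\le1\quad\text{implies (5) and}\quad\omega\le A\,12^{-k},\tag{9}$$
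because the $i$-th term of (5) is then at most $A2^{-i}$.

*Proof of the upper bounds in Theorem 1.* Apply Lemma 3 to the first half of the sample, whose size we still call $n$. Choose $\theta\in(0,1)$ so small that $e^{\kappa\theta\ell}\le n^\epsilon$. For large $n$, the grid of Algorithm 1 contains a pair with $\theta\ell/2\le J\le\theta\ell$ and $N\asymp n^{1/(2\beta+1)}$. For this pair, $\rho\asymp\ell^{-\beta}$, and under (5),
$$\mathcal E_n\le\kappa\big(\omega^2+d^{-2\beta}+n^{5\epsilon-2\beta/(2\beta+1)}\big).$$
It remains to choose the Taylor order, for large $n$.

- In case (i), (9) holds with $k=\lceil\ell\rceil$ because $\sigma-1<\beta$. Then $\omega\le A/n$.
- In case (ii), (9) holds with $k=\lfloor c\,\ell^{\beta/(\sigma-1)}\rfloor$ for a small $c>0$.
- In case (iii), (5) holds because $\rho\to0$, and $\omega\le\kappa\ell^{-k\beta}$.

For bounded estimates, hold-out selection by least squares among $G$ candidates has mean squared error at most twice the best one, plus $\kappa(1+\log G)/n$ [10, Theorem 7.1]. We apply this to the regression of $Y$ on $\hat X$. Its mean squared error differs from $\mathcal E_n$ by $\mathcal R^*-\mathcal R_0\geq0$, which is the same for all candidates. Since $\log G=O(\log\log n)$ and $\epsilon$ is arbitrarily small, the upper bounds follow. ∎

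*Proof of Theorem 2(a).* Here $\alpha=\beta$, so $N\asymp n^{1/(2\beta+1)}$, $J=o(\ell)$ and $\rho=\kappa_0\sqrt{\ell/\gamma_n}=o(\ell^{1-\sigma})$. Thus (9) holds with $k=\lceil\ell\rceil$ for large $n$. Apply Lemma 3 for each $\epsilon>0$. ∎

### 3.4 Lower bounds in Theorem 1

We use a form of Assouad's argument in which a few sign patterns may be missing.

**Lemma 4.** *Let $x^1,\dots,x^Q\in\mathcal B_R$ be distinct, and let $0<\delta\le1/2$ with $6n\delta^2\le Q$. Suppose that, for at least $7/8$ of the vectors $\varepsilon\in\{-1,1\}^Q$, some $\eta$ admissible for $\mathcal P$ satisfies $\eta(x^i)=\varepsilon_i\delta$ for all $i$. Then every rule has worst-case excess error at least $\delta/8$, even if $d=\infty$.*

*Proof.* Let $X$ be uniform on the $x^i$, with $\mathbb E(Y|X=x^i)=\varepsilon_i\delta$. Changing one sign changes the law of the sample by at most $3n\delta^2/Q\le1/2$ in Kullback divergence, hence by at most $1/2$ in total variation. For uniform $\varepsilon$, each sign is therefore guessed wrongly with probability at least $1/4$. The mean excess error is thus at least $\delta/4$. The inadmissible patterns contribute at most $\delta/8$ to it. ∎

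We work in the coordinates $y_j=j^{\alpha-\beta}x_j$, for which $\|x\|_r^2=\sum y_j^2$ and $\|x\|_s^2=\sum j^{2\beta}y_j^2$.

*Case (i).* Fix an integer $q\geq1$, and split the first $qD$ coordinates into blocks $y^1,\dots,y^q$ of length $D$. For $i\in\{1,\dots,D\}^q$, let $x^i$ have coordinates
$$y^1_{i_1}=\dots=y^q_{i_q}=a,\qquad a=Rq^{-1/2}(qD)^{-\beta},$$
and all others equal to zero. These $Q=D^q$ points lie in $\mathcal B_R$. Put
$$P_\varepsilon(y)=\sum_i\varepsilon_i\,y^1_{i_1}\cdots y^q_{i_q}.$$

We bound this form by the classical Kahane–Salem–Zygmund argument. For fixed unit vectors $y^1,\dots,y^q$ and random signs, $\mathbb P(|P_\varepsilon|>t)\le2e^{-t^2/2}$. The norm of the form is at most twice its maximum over a product of $1/(2q)$-nets of the unit sphere, each of size at most $(1+4q)^D$. So the norm is at most $\kappa_q\sqrt D$ for at least $7/8$ of the patterns.

For these patterns, let
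$$\eta=c_qD^{-1/2}P_\varepsilon(y)\exp\Big(-\sum_jy_j^2\Big).$$
Let $y$ be real, $h$ a real unit vector and $|\zeta|\le1$, and put $y'=y+(\mathrm{Re}\,\zeta)h$. Then
$$|\eta(y+\zeta h)|\le c_q\kappa_q(1+\|y'\|_2)^qe^{1-\|y'\|_2^2}\le1$$
if $c_q$ is small. Cauchy's inequality gives $M_k\le k!$, so $\eta$ is admissible.

We have $\eta(x^i)=\varepsilon_i\delta$ with $\delta\asymp D^{-q\beta-1/2}$. Taking the least $D$ allowed by Lemma 4 gives a lower bound of order
$$n^{-(q\beta+1/2)/(2q\beta+q+1)}.$$
The exponent tends to $-\beta/(2\beta+1)$ as $q\to\infty$.

*Cases (ii) and (iii).* In the first $D$ coordinates, $\mathcal B_R$ contains the $\|\cdot\|_r$-ball of radius $RD^{-\beta}$. By the volume argument,
$$\mathcal B_R\ \text{contains }2^D\text{ points at mutual }\|\cdot\|_r\text{-distance at least }RD^{-\beta}/2.\tag{10}$$
Take $D=\lceil\log_2(6n)\rceil$ and $\rho=RD^{-\beta}/5$. We place a signed bump of radius $\rho$ at each point. The supports are disjoint, so it suffices to find one admissible bump of the required height.

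In case (iii), take $c\rho^k\chi(\|x\|_r^2/\rho^2)$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.

In case (ii), put $b=1/(\sigma-1)$ and $t(x)=(\rho^2-\|x\|_r^2)/\rho$. Take the bump equal to $\exp(-Ht^{-b})$ where $t>0$, and to $0$ elsewhere. Choose $c_b\in(0,1/3)$ such that $\mathrm{Re}(1+w)^{-b}\ge1/2$ for $|w|\le3c_b$. If $\|h\|_r=1$ and $|\zeta|\le c_bt(x)$, the polynomial $\zeta\mapsto t(x+\zeta h)$ differs from $t(x)$ by at most $3c_bt(x)$. Cauchy's inequality bounds the $k$-th directional derivative of the bump by
$$k!\,(c_bt)^{-k}e^{-Ht^{-b}/2}\le(k!)^\sigma\big(c_b^{-1}(2/(bH))^{1/b}\big)^k.$$
This is at most $(k!)^\sigma$ for a large constant $H$. The height of the bump is $\exp(-H\rho^{-b})$.

Since $\rho\asymp(\log n)^{-\beta}$, Lemma 4 gives the claimed bound in both cases.

*The discretization term.* Some $x\in\mathrm{span}(e_1,\dots,e_{d+1})$ vanishes on $\tau_d$ and has $\|x\|_r=\min(1,R)(d+1)^{-\beta}$. It lies in $\mathcal B_R$. Let $X=\pm x$ with equal probabilities, and let $\eta=\sin\langle\,\cdot\,,x/\|x\|_r\rangle_r$. This law belongs to all the classes. The discretized curve is always zero, so every rule has excess error $\frac12\sin\|x\|_r$.

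Taking the larger of the two lower bounds completes the proof of Theorem 1. ∎

### 3.5 Proof of Theorem 2(b)

Let $\mu_0$ be the least eigenvalue of the Gram matrix of the sample. If $\mu_0>0$, the interpolant of the labels is feasible with zero slacks. Hence, for every $C$,
$$\|f_{C,\gamma}\|_{\mathcal F_\gamma}^2\le n/\mu_0.\tag{11}$$

*Large $\gamma_n$.* Let $X$ be uniform on the points of (10) with $D=\lceil2\log_2(2n)\rceil$, and let $\eta=1/2$. With probability at least $1/2$, the curves $X,X_1,\dots,X_n$ are distinct. For large $n$, all kernel values between them are then at most $n^{-3}$, so $\mu_0\ge1/2$.

Write $f_{C,\gamma}=\sum a_iK_\gamma(X_i,\cdot)$. By (11), $\sum a_i^2\le4n$, and thus $|f_{C,\gamma}(X)|\le2n^{-2}$. So $\mathcal E_n$ stays away from zero.

*Small $\gamma_n$.* Fix $\theta>0$ and put
$$k=\lceil\theta\log n\rceil,\qquad\Omega=4\pi k^\sigma/R,\qquad\delta=\tfrac12e^{-\sigma\Omega^{1/\sigma}}.$$
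The function $\eta(x)=\delta\sin(\Omega x_1)$ is admissible, because $\delta\Omega^i\le(i!)^\sigma$ for all $i$. Let $X=Ue_1+ae_I$, where $U$ is uniform on $[0,R/2]$, $I$ is independent and uniform on $\{2,\dots,4n^2+1\}$, and $a=\frac R2(4n^2+1)^{-\beta}$.

With probability at least $1/2$, the indices $I$ in the sample are distinct. Then $\mu_0\ge1-e^{-2\gamma a^2}\ge\gamma a^2$ for large $n$, and (11) gives $\|f_{C,\gamma}\|_{\mathcal F_\gamma}\le n^\kappa\gamma^{-1/2}$.

By the reproducing property, $|\partial_1^kf|\le(2k\gamma)^{k/2}\|f\|_{\mathcal F_\gamma}$. So the $k$-th difference of $f_{C,\gamma}$ in the direction $e_1$, with step $\pi/\Omega$, has absolute value at most
$$n^\kappa\big(\kappa\gamma_nk^{1-2\sigma}\big)^{(k-1)/2}.$$
The base tends to zero. This bound is therefore eventually smaller than any power of $n$, and in particular smaller than $\delta/4$.

The same difference of $\eta$, started at $x_1=u$, has absolute value $2^k\delta|\sin\Omega u|$. Take any value of $I$, and any $u\in[0,\pi/\Omega]$ with $\sin\Omega u\ge1/2$. It follows that $|f_{C,\gamma}-\eta|\ge\delta/4$ at one of the points $x_1=u+i\pi/\Omega$, $0\le i\le k$. These points lie in $[0,R/2]$. Clipping preserves the inequality, since $|\eta|\le1/2$.

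Hence $\mathcal E_n\ge c\delta^2/\Omega\ge n^{-\kappa\theta}$ for large $n$, with $\kappa$ independent of $\theta$. As $\theta$ is arbitrary, the proof is complete. ∎

### 3.6 Proof of Proposition 3

The construction follows the principle of the counterexamples to nearest neighbor consistency discussed in [3]. Let $D=\lceil\kappa\log n\rceil$ with $\kappa$ large. Random sign vectors provide $4n$ unit vectors $v_i\in\mathrm{span}(e_2,\dots,e_D)$ with pairwise inner products at most $1/4$. Put $a=\frac12\min(1,R)D^{-\alpha}$. Let $X=\frac a4e_1$ with probability $2/3$. Otherwise, let $X=-\frac a4e_1+av_I$ with $I$ uniform. Take $\eta(x)=\sin x_1$.

With probability bounded below, the test curve is of the second type, it differs from all the sample curves, and the first type is a majority in the sample. Its squared distance is then $5a^2/4$ to the curves of the first type and at least $3a^2/2$ to the others. So, given the curves, the vote $\sum W_iY_i$ has a nonnegative mean.

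The centered vote $Z$ is a sum of independent terms and satisfies $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$. By Hölder's inequality, $\mathbb EZ_+=\frac12\mathbb E|Z|\ge c(\mathbb EZ^2)^{1/2}$, and hence $\mathbb P(Z\ge0)\ge c^2$. On this event the rule predicts $+1$, although $\eta(X)=-\sin(a/4)$. The excess error is therefore at least a constant times $a\asymp(\log n)^{-\alpha}$. ∎
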